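# The optimal cost of networked control systems whose actuator applies the most recent packet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy linear plant is controlled over two independent networks with i.i.d. packet delays and losses. The controller sends input sequences, the actuator applies the most recent one, and acknowledgments travel with the state measurements. It is shown that the optimal average quadratic cost, over all control laws and packet lengths, is of order $(J^\circ)^\kappa$. Here $J^\circ$ is the optimal cost with an actuator that can compute, and $\kappa=\log\lambda/\log(\rho^2\lambda)>1$. The number $\rho$ is the spectral radius of the plant, and $\lambda$ is the best rate at which controller and actuator can agree on a number. The plant is assumed controllable and unstable with semisimple dominant eigenvalues. Both networks lose packets, and the finite delays towards the actuator are bounded. The bounds match up to constant factors as long as $\kappa$ stays bounded. The necessary packet length is determined as well, and plain buffering is shown to be optimal up to a constant factor for long latencies.

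## 1 Introduction

A standard remedy for delayed and lost packets is to send a sequence of future inputs in every packet and let the actuator play the most recent sequence it has received [2]. Palmisano, Steinberger and Horn [1] derive the optimal finite-horizon law for such a loop when the acknowledgments are part of the measurement packets. Their recursion does not show how much is lost by using so simple an actuator, how long the packets must be, or how much is gained by avoiding buffers. These three questions are addressed here.

The loop of [1] is considered with process noise and with i.i.d. delays and losses, so that runs of lost packets are unbounded. Packets may overtake each other in both networks, and the finite delays towards the actuator are bounded. The plant is controllable, has spectral radius $\rho>1$, and its eigenvalues of modulus $\rho$ are semisimple. Let $p>0$ and $q>0$ be the loss probabilities towards the controller and towards the actuator. The results are the following:

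- A finite cost is possible exactly if $\max(p,q)\rho^2<1$, as for an actuator that can compute. However, the simple actuator raises the optimal cost to a power $\kappa>1$, and no control law or packet length avoids this.
- The networks enter $\kappa$ through one number $\lambda$, which does not depend on the plant. For a constant delay towards the actuator, $\lambda$ solves an explicit scalar equation.
- Without delays, the cost is squared as both loss probabilities approach $\rho^{-2}$. With a constant round-trip delay $D$, the exponent at $q=\rho^{-2}$ grows at least exponentially in $D$.
- If a large latency $D$ is added to given networks, the loop behaves as if the latency were $\kappa D$. Packets need $(\kappa-1)D+O(1)$ entries, and a buffer of this depth is optimal up to a constant factor.

The reason is that the controller cannot be sure which sequence the actuator is playing. Disagreement about an input acts on the plant as an additional disturbance. If an input is announced $L$ steps ahead, its mean-square disagreement can be reduced by a factor of order $\lambda^L$, and no further. Meanwhile the cost grows by $\rho^{2L}$. The power law is the balance of these two effects.

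Optimal laws with instantaneous acknowledgments are given in [3] and [4]. The loss probability that can be tolerated when the actuator can compute is studied in [5]. Sufficient stability conditions for sequence-based control are given in [6], and the unknown applied inputs are treated as random variables in [7]. These works do not bound the loss caused by the architecture itself.

Other approaches enforce consistency between predicted and applied inputs by additional logic at the actuator [8], [9], [10]. The lower bound below does not apply to such actuators. Buffers are a classical way to remove random delays [11], and the choice of the delay bound for one predictive scheme is studied in [12]. The definition of $\lambda$ is a mean-square version of the two generals problem of distributed computing [13].

## 2 Problem formulation

### 2.1 Control loop

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\quad x_k\in\mathbb R^n,\tag{1}$$
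where the $w_k$ are i.i.d. with mean zero and covariance $W\succ0$.

**(A1)** The pair $(A,B)$ is controllable, $A$ has spectral radius $\rho>1$, and its eigenvalues of modulus $\rho$ are semisimple.

Thus $\rho^{-k}A^k$ is bounded. The abbreviation $b=\rho^2$ is used throughout.

Control packet $k$ is a sequence $U_k=(U_k(t))_{t\ge k}$, where $U_k(t)$ is intended for time $t$. If $\sigma_k$ is the index of the most recent packet at the actuator, then
$$u_k=U_{\sigma_k}(k).\tag{2}$$
Since the sequences may be infinite, (2) covers every actuator whose output is a function of the time and the most recent packet. The packets have *length* $N$ if $U_k(t)=0$ for $t\ge k+N$.

### 2.2 Information set

As in [1], measurement packet $j$ contains $x_j$ and $\sigma_{j-1}$. Let $\theta_k$ be the index of the most recent measurement available for computing $U_k$. The information set is
$$\mathcal I_k=\big\{(\theta_i,\,x_{\theta_i},\,\sigma_{\theta_i-1})_{i\le k},\ (U_i)_{i<k}\big\}.$$
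A control law chooses $U_k$ as a measurable function of $\mathcal I_k$ and an independent random seed $\omega$. Initially $\sigma_{-1}=-1$ and $\theta_{-1}=0$. States, inputs, noise and packets with negative index are zero.

### 2.3 Transition probabilities

A loss is regarded as an infinite delay. For i.i.d. delays, the age of the most recent packet is a Markov chain. It moves from $i$ to $j\le i$ with the probability of the delay $j$, and otherwise to $i+1$ [3, Section 3.1]. The networks are therefore modelled by
$$\sigma_k=\max(\sigma_{k-1},\,k-\zeta_k),\qquad \theta_k=\max(\theta_{k-1},\,k-\tau_k),\tag{3}$$
where $(\zeta_k)$ and $(\tau_k)$ are i.i.d. with the two delay distributions. The sequences $\zeta,\tau,w$ are independent.

Control packets are indexed by their earliest possible arrival time. This moves the minimal delay towards the actuator into $\tau$. Let $p=\mathbb P(\tau=\infty)$ and $q=\mathbb P(\zeta=\infty)$.

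**(A2)** $\zeta\in\{0,\dots,\bar d\}\cup\{\infty\}$, and $p$, $q$ and $\mathbb P(\zeta=0)$ are at least $\delta>0$.

The distribution of $\tau$ on $\mathbb N_0\cup\{\infty\}$ is otherwise arbitrary. Positive constants $c,C$ may change from line to line. They depend only on the plant, $W$, the cost weights, $\bar d$ and $\delta$. The symbol $\asymp$ means equality up to such constants, and $\|Y\|^2=\mathbb E|Y|^2$.

For $0\le s<k$, the event $\{\theta_k\le s\}$ depends only on $\tau_{s+1},\dots,\tau_k$, and $\{\sigma_k\le s\}$ only on $\zeta_{s+1},\dots,\zeta_k$. Their probabilities satisfy
$$\mathbb P(\theta_k\le s)=\pi_{k-1-s},\qquad \mathbb P(\sigma_k\le s)\le(1-\delta)^{k-s},\qquad \pi_l=\prod_{i=0}^{l}\mathbb P(\tau>i).\tag{4}$$

Let $r$ and $d$ be independent with the limit distributions of the ages $k-\theta_k$ and $k-\sigma_k$. Then $\mathbb P(r>l)=\pi_l$ and $\mathbb P(d>l)\asymp q^l$, so
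$$\Lambda:=\mathbb E\,b^{\,r+d}\asymp\Lambda_r\Lambda_d,\qquad \Lambda_r=\sum_{l\ge0}\pi_lb^l,\qquad\Lambda_d=\sum_{l\ge0}(qb)^l.\tag{5}$$
Since $\pi_{l+1}/\pi_l$ decreases to $p$, the number $\Lambda$ is finite exactly if $\max(p,q)\,b<1$.

## 3 Optimal cost and controller design

### 3.1 Optimization problem

For $Q\succ0$ and $R\succeq0$, let $J$ be the infimum over all control laws of
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\{x_k^TQx_k+u_k^TRu_k\}.$$
Let $N^*$ be the smallest packet length that permits a finite cost. Let $J^\circ\le J$ be the optimal cost if (2) is dropped, packets have arbitrary content, and the actuator may compute $u_k$ from all packets it has accepted and from its own past inputs.

#### 3.1.1 Extended information set

Let $\mathcal F_k$ be generated by $\omega$, by $\tau_0,\dots,\tau_k$ and by the pairs $(\zeta_s,w_s)$ with $s<\theta_k$. It contains $\mathcal I_k$. Allowing every $\mathcal F_k$-measurable $U_k$ changes neither $J$ nor $N^*$.

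To see this, note that $x_k$, $u_k$ and $\mathcal I_{k+1}$ are functions of $(\mathcal I_k,U_k)$, of $\tau_{k+1}$ and of $(\zeta_{\theta_k+i},w_{\theta_k+i})_{i\ge0}$. The last two are independent of $\mathcal F_k$. Given an $\mathcal F_k$-measurable law, draw $U_k$ from its conditional distribution given $\mathcal I_k$, using the seed. By induction this reproduces the distribution of $(\mathcal I_k,U_k)$, and hence the cost. The extended information is used from now on.

#### 3.1.2 Agreement rate

A *signal* is a sequence of square-integrable, $\mathcal F_k$-measurable vectors $V_k$, with $V_k=0$ for $k<0$. At time $k$ the controller sends $V_k$ and the actuator holds $V_{\sigma_k}$. Their *disagreement* is
$$\phi_k(V)=\|V_k-V_{\sigma_k}\|^2 .$$
Define
$$\alpha(L)=\inf\{\phi_L(V): V\text{ is a scalar signal},\ V_0=1\},\qquad\lambda=\lim_{L\to\infty}\alpha(L)^{1/L}.\tag{6}$$
In words, the controller announces the value $1$ while the actuator holds $0$. It may then insist, withdraw or compromise in order to reach agreement at time $L$. The plant plays no role in (6).

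#### 3.1.3 Properties of the optimization problem

**Theorem 1.** *Assume (A1) and (A2). The limit in (6) exists, $pq\le\lambda\le q$, and $J^\circ\asymp\Lambda$. The cost $J$ is finite if and only if $\max(p,q)\rho^2<1$. In that case, with*
$$\kappa=\frac{\log\lambda}{\log(\rho^2\lambda)}=1+\frac{\log b}{\log(1/(b\lambda))},$$
*the optimal cost and the minimal packet length satisfy*
$$\Big(\frac{c\,\Lambda}{\kappa^2}\Big)^{\kappa}\le J\le(C\Lambda)^{\kappa},\tag{7}$$
$$\frac{\log(c\Lambda/\kappa^2)}{\log(1/(b\lambda))}\le N^*\le\frac{\log(C\Lambda)}{\log(1/(b\lambda))}+n+1.\tag{8}$$
*In particular, $J$ and $(J^\circ)^\kappa$ agree up to constant factors on every family of networks with common $\bar d,\delta$ and bounded $\kappa$.*

**Proposition 2.** *Assume (A2).*

- *(a) If $\bar d=0$, then $\lambda$ is the unique positive solution of*
$$(1-q)\sum_{l\ge0}q^{2l+1}\pi_l\,\lambda^{-l-1}=1.\tag{9}$$
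- *(b) If $\mathbb P(\tau=l)=\gamma>0$ for a finite $l$, then $\lambda^K\le q^K(1-\gamma^2q^K)$ with $K=l+\bar d+1$.*
- *(c) If $\tau\ge D$ almost surely, then $\lambda^D\ge c\,q^D$.*

By (b), $\kappa$ stays bounded up to the stability boundary if some fixed finite value of $\tau$ keeps a probability bounded away from zero.

**Corollary 3.** *Assume (A1), (A2) and $\max(p,q)\,b<1$.*

- *(a) Without delays, $\lambda=pq$ and $J\asymp[(1-pb)(1-qb)]^{-\kappa}$. Here $\kappa<2$, and $\kappa\to2$ as $p,q\uparrow1/b$.*
- *(b) Let $\bar d=0$ and $\tau\in\{D,\infty\}$, with $D\ge1$ and $p$ fixed. As $q\uparrow1/b$,*
$$J=(1-qb)^{-\kappa_*+o(1)},\qquad (b^D-1)\log b\le\kappa_*<\infty .$$
- *(c) Fix both delay distributions and add a constant latency $D$ to either network. Let $\kappa_\infty=\log q/\log(qb)$. As $D\to\infty$, with constants that depend on the two distributions,*
$$J^\circ\asymp b^{D},\qquad J\asymp b^{\kappa_\infty D},\qquad N^*=(\kappa_\infty-1)D+O(1).$$
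*This order of $J$ is attained by a buffered law, which fixes each input $(\kappa_\infty-1)D+O(1)$ steps ahead and then only repeats it.*

For example, if $\rho^2=2$ and $q=1/4$, the rule (2) effectively doubles a long round-trip delay.

### 3.2 Solving the optimization problem

First the agreement problem is solved up to constants. The result is then used for both the lower bounds and the control law.

Let $\mathcal G_k$ be generated by $\omega$, all $\tau_i$ and the pairs $(\zeta_s,w_s)$ with $s<k$. For $b\lambda<1$, the inequality $1/(1-e^{-y})\le1+1/y$ gives
$$\sum_{i\ge0}(b\lambda)^{i/2}\le C\kappa.\tag{10}$$

#### 3.2.1 Agreement

**Lemma 4.** *The limit in (6) exists, $pq\le\lambda\le q$ and $\alpha(L)\asymp\lambda^L$. Moreover:*

- *(i) Every signal satisfies, for $0\le k\le t$,*
$$\|V_{\sigma_t}-V_{\sigma_{k-1}}\|+\|V_{\sigma_t}-V_k\|\le C\lambda^{-(t-k)/2}\sqrt{\phi_t(V)}.$$
- *(ii) For $j,L\ge0$, every signal given up to time $j$ has a continuation that is constant from time $j+L$ on and satisfies $\phi_k(V)\le C\lambda^L\phi_j(V)$ for $k\ge j+L$.*

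*Proof.* It suffices to treat real scalar signals. Write $\phi_k=\phi_k(V)$, $\psi_k=\|V_{\sigma_k}-V_{\sigma_{k-1}}\|^2$ and $\ell=\bar d+1$.

If $\mathbb P(Y=y)\ge\delta$, the Cauchy–Schwarz inequality gives $\operatorname{Var}Y\ge\delta\,\mathbb E|Y-y|^2$. Since $V_{\sigma_k}=V_k$ for $\zeta_k=0$,
$$\delta\phi_k\le\mathbb E\operatorname{Var}(V_{\sigma_k}\mid\mathcal G_k)\le\psi_k.\tag{11}$$

*An auxiliary game.* In this game the actuator holds $1$, all packets in transit carry $0$, and the controller must wait for a new measurement. Formally, a strategy is a sequence of square-integrable functions $v_k$ of $\tau_0,\dots,\tau_k$ and $(\zeta_s)_{s<\theta_k}$. It is required that $v_k=0$ for $k<0$, and also as long as $\max_{0\le i\le k}(i-\tau_i)<0$.

The held value $h_k$ is $1$ if $\zeta_0=\dots=\zeta_k=\infty$. Otherwise it is $v_s$ with $s=\max_{0\le i\le k}(i-\zeta_i)$. Let $\beta(T)=\inf\|v_T-h_T\|^2$ for $T\ge0$, and $\beta(T)=1$ for $T<0$. The event that all packets are lost gives
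$$\beta(T)\ge(pq)^{T+1}\qquad(T\ge0).\tag{12}$$

*Every change of the held value starts a game.* It is claimed that
$$\beta(t-s-\ell)\,\psi_s\le C\phi_t\qquad(0\le s\le t).\tag{13}$$
The signal is evaluated on two modifications of the network variables. In both, $\zeta_{s+1},\dots,\zeta_{s+\bar d}$ are replaced by $\infty$, and so is every $\tau_k$ with $s<k-\tau_k\le s+\bar d$. In the second, $\zeta_s$ is also replaced by $\infty$.

The probabilities $\epsilon_k$ that $\tau_k$ is changed have sum at most $\bar d$. Each modified distribution therefore has a density of at most $q^{-\ell}\prod_k(1+\epsilon_k/p)\le C$ with respect to the original one. Hence the difference of $V_t-V_{\sigma_t}$ between the two runs has second moment at most $C\phi_t$.

Put $k_0=s+\ell$ and $a=V_{\sigma_s}-V_{\sigma_{s-1}}$. The runs send equal values until a measurement of index at least $k_0$ arrives, because until then $\theta_k\le s$. Their held values differ by $a$ from time $s$ until the first finite $\zeta_i$ with $i\ge k_0$. From then on they hold packets of the same index. This proves (13) for $t<k_0$.

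For $t\ge k_0$, fix $\omega$, the noise and all network variables before $k_0$. If $a\ne0$, the difference of the sent values divided by $a$ is a strategy for the game started at $k_0$. So the second moment above is at least $\beta(t-k_0)\,\mathbb Ea^2$, which proves (13).

*Every signal can be continued by a game.* Let $S_k$ be the maximum of $|V_k-V_s|$ over $s=\sigma_k$ and $k-\bar d\le s\le k$. For $k-\bar d\le s\le k$,
$$\|V_k-V_s\|\le\sqrt{\phi_k}+\sqrt{\phi_s}+\sum_{i=s+1}^k\sqrt{\psi_i},$$
where terms with negative index vanish. By (11) and (13),
$$\|S_k\|^2\le C\phi_k.\tag{14}$$
While a signal is kept constant, $S_k$ does not increase.

Let $V$ be given up to time $j$. If $L<\ell$, keep it constant. Otherwise put $k_0=j+\ell$, keep it constant up to time $k_0-1$, and set $a=V_{\sigma_{k_0-1}}-V_j$. Then $|a|\le S_j$.

Take a strategy $v$ with cost at most $2\beta(L-\ell)$ at time $L-\ell$, driven by the network variables from $k_0$ on. Set
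$$V_k=V_j+a\,v_{k-k_0}\qquad(k_0\le k\le j+L),$$
and keep $V$ constant afterwards. This is a signal, since $v_{k-k_0}\neq0$ requires $\theta_k\ge k_0$, and then $a$ is known.

During the game the held value is $V_j+a\,h_{k-k_0}$, and $a$ is independent of $(v,h)$. Applying (14) at times $j$ and $j+L$ yields, in both cases,
$$\phi_k\le C\beta(L-\ell)\,\phi_j\qquad(k\ge j+L).\tag{15}$$

*The rate.* If $V_0=1$, then $\psi_0\ge\delta$ and $\phi_0\le1$. So (13) and (15) give $\alpha(L)\asymp\beta(L-\ell)$. Applying them at an intermediate time, together with (11), gives
$$c\,\alpha(L)\alpha(L')\le\alpha(L+L')\le C\alpha(L)\alpha(L').$$
Fekete's lemma, applied to $C\alpha$ and to $c\,\alpha$, shows that $\lambda$ exists and $\alpha(L)\asymp\lambda^L$.

Now (12) gives $\lambda\ge pq$. The constant signal has $\phi_L\le q^{L+1-\bar d}$, so $\lambda\le q\le1-\delta$. Statement (ii) is (15). Finally, (13) reads $\psi_s\le C\lambda^{s-t}\phi_t$. Summing square roots over $k\le s\le t$ and using $\delta\phi_k\le\psi_k$ proves (i). ∎

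#### 3.2.2 Lower bounds

Let $\Lambda<\infty$ and consider any control law with finite cost. Choose a unit vector $\eta$ with $\eta^*A=\mu\eta^*$ and $|\mu|=\rho$. In this subsection $x,w,u,U$ stand for the complex scalars $\eta^*x,\ \eta^*w,\ \eta^*Bu,\ \eta^*BU$. Thus $x_{k+1}=\mu x_k+u_k+w_k$, and all $x_k$ and $u_k$ are square integrable.

The entry $U_s(t)$ is applied on the event $\{\zeta_s=0,\ \zeta_{s+1}=\dots=\zeta_t=\infty\}$, which is independent of it and has positive probability. So $s\mapsto U_s(t)$ is a signal up to time $t$. Define
$$\Phi_t=\|u_t-U_t(t)\|^2\le C\|u_t\|^2,\qquad e_k=x_k-\mathbb E\{x_k\mid\mathcal F_k\}.$$

*Disagreement acts like noise.* It is shown first that
$$\|e_k\|^2\ge c\sum_{s=0}^{k-1}\pi_{k-1-s}\,b^{k-1-s}\,(1+\Phi_s).\tag{16}$$
Given $\mathcal F_k$, all packets up to index $k$ are fixed. The random part of $x_k$ is the sum of the conditionally independent terms
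$$\sum_{s=\theta_k}^{k-1}\mu^{k-1-s}w_s\qquad\text{and}\qquad\sum_{s=\theta_k}^{k-1}\mu^{k-1-s}U_{\sigma_s}(s).$$
By (4), the first term yields the summand $1$ in (16).

For the second term, condition also on all $\zeta_s$ with odd $s$, and reveal those with even $s\ge\theta_k$ in order. If $\zeta_{s+1}=0$, no input other than $u_s$ depends on $\zeta_s$. The martingale increment at $s$ is then $\mu^{k-1-s}(u_s-\mathbb E\{u_s\mid\mathcal G_s\})$. By (4) and (11), each even $s$ contributes at least $\delta^2\pi_{k-1-s}b^{k-1-s}\Phi_s$. Exchanging even and odd and averaging the two bounds proves (16).

*The stored sequence cannot correct this error.* For $L\ge0$ let
$$Z_k=\mu^Lx_k+\sum_{t=k}^{k+L-1}\mu^{k+L-1-t}\,U_{\sigma_{k-1}}(t)$$
be the state to which the stored sequence leads. For $0\le s<k$, the events $\{\zeta_s=0,\ \zeta_{s+1}=\dots=\zeta_{k-1}=\infty\}$ are disjoint and have probability at least $\delta q^{k-1-s}$.

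On such an event, $Z_k$ is the sum of $\mu^{L+k-s}e_s$, an $\mathcal F_s$-measurable term and a linear combination of $w_s,\dots,w_{k-1}$. These three terms are orthogonal and independent of the event. Hence
$$\|Z_k\|^2\ge c\,b^L\sum_{s=0}^{k-1}(qb)^{k-1-s}\|e_s\|^2.\tag{17}$$

*Departing from the stored sequence causes disagreement.* By (1),
$$Z_k=\mathbb E\Big\{x_{k+L}-\sum_{t=k}^{k+L-1}\mu^{k+L-1-t}\big(u_t-U_{\sigma_{k-1}}(t)\big)\,\Big|\,\mathcal G_k\Big\}.$$
Lemma 4(i) therefore gives
$$\|Z_k\|\le\|x_{k+L}\|+C\sum_{j<L}\rho^{L-j}\lambda^{-j/2}\sqrt{\Phi_{k+j}}.\tag{18}$$

*Averaging over time.* For $1/b<z<1$ write $\langle g\rangle=(1-z)\sum_kz^kg_k$. For nonnegative $g$, a shift by $j$ steps increases this mean by at most the factor $z^{-j}$. The means $\langle\|x\|^2\rangle$ and $\langle\Phi\rangle$ are finite. Since the upper Abel limit is at most the upper Cesàro limit, $\limsup_{z\uparrow1}\langle\|x\|^2\rangle$ is at most $C$ times the cost.

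Let $\Lambda(z)=z^2\sum_l\pi_l(bz)^l\sum_l(qbz)^l$, which increases to $\Lambda_r\Lambda_d$. Combining (16)–(18) with Minkowski's inequality yields
$$c\sqrt{\Lambda(z)}\Big(1+\sqrt{\langle\Phi\rangle}\Big)\le(bz)^{-L/2}\sqrt{\langle\|x\|^2\rangle}+\sqrt{\langle\Phi\rangle}\sum_{j<L}(bz)^{-j/2}\lambda^{-j/2}.\tag{19}$$

At $z=1$ the last sum is at most $C\kappa(b\lambda)^{-L/2}$ by (10). Suppose that $L=0$, or that $\Lambda(b\lambda)^L\ge C_1\kappa^2$ with $C_1$ large enough. For $z$ near $1$ the last term of (19) is then absorbed by the left side, and the cost is at least $c\,b^L\Lambda$. The largest such $L$ gives
$$J\ge c\,\Lambda\,\max\Big(1,\frac{\Lambda}{C_1\kappa^2}\Big)^{\kappa-1},$$
which implies the lower bound in (7).

Now let the packets have length $N$. For $t-k\ge N$, both $U_{\sigma_{k-1}}(t)$ and $U_{t-N}(t)$ vanish. By Lemma 4(i), the factor $\lambda^{-j/2}$ in (18) and (19) can be replaced by $\lambda^{-\min(j,N)/2}$. Letting first $L\to\infty$ and then $z\uparrow1$ gives
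$$c\sqrt\Lambda\le\sum_{j\ge0}b^{-j/2}\lambda^{-\min(j,N)/2}\le C\kappa\,(b\lambda)^{-N/2}.$$
This is the lower bound in (8).

#### 3.2.3 Control law

Let $\Lambda<\infty$, fix $L\ge0$ and put $M=L+n$. By controllability there are matrices $G_i$ with $\sum_{i=0}^{n-1}A^{n-1-i}BG_i=I$. Define
$$\hat x_k=\mathbb E\{x_k\mid\mathcal F_k\},\qquad e_k=x_k-\hat x_k,\qquad \hat y_k=\hat x_k-\sum_{t<k}A^{k-1-t}BU_t(t).$$
Thus $\hat y_k$ is the part of the estimate that is not explained by the requested inputs.

For each $j\ge0$ a signal $V(j)$ is defined by $V_s(j)=A^{j-s}\hat y_s$ for $s\le j$. After time $j$ it is continued by Lemma 4(ii). Let $V(j)=0$ for $j<0$. The packets are
$$U_s(t)=-\sum_{i=0}^{n-1}G_iA^M\,\Gamma_s(t-L-i),\qquad\Gamma_s(j)=V_s(j)-AV_s(j-1).\tag{20}$$
So controller and actuator spend $L$ steps agreeing on $\hat y_j$, and the agreed value is then cancelled in $n$ steps.

The definition is causal, and all quantities are square integrable by induction. Since $\Gamma_s(j)=0$ for $j>s$, the packets have length $M$. Formula (20) is also used for $t<s$. There it gives $U_s(t)=U_t(t)$, because $V(j)$ is constant from time $j+L$ on.

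*The planned response.* Let $X_s(k)=\sum_{t<k}A^{k-1-t}BU_s(t)$, so that $\hat y_k=\hat x_k-X_k(k)$. The inputs belonging to $\Gamma_s(j)$ contribute $-A^M\Gamma_s(j)$ at time $j+M$. Summing over $j$ telescopes to
$$X_s(k+M)=-A^MV_s(k)+\sum_{i=1}^{n-1}H_iA^M\Gamma_s(k+i)\tag{21}$$
with fixed matrices $H_i$.

In particular $X_k(k+M)=-A^M\hat y_k$, so packet $k$ steers $\hat x_k$ to zero in $M$ steps. Therefore
$$x_{k+M}=A^Me_k+\sum_{t=k}^{k+M-1}A^{k+M-1-t}\big[w_t+B(u_t-U_k(t))\big].\tag{22}$$

Fix a horizon $T$ and consider the finite numbers
$$\Sigma=\max_{j\le T}\phi_j(V(j)),\qquad\Phi=\max_{t\le T}\big[\phi_t(U(t))+\phi_t(X(t))\big].$$
By (20) and (21), the signals $U(t)$ and $X(t)$ are linear combinations of the $V(j)$ with $t-M\le j\le t-L$. The coefficients have norm at most $C\rho^L$. Lemma 4(ii) gives
$$\Phi\le C(b\lambda)^L\,\Sigma.\tag{23}$$

#### 3.2.4 Upper bounds

*The estimation error.* Let $\Delta_s=\mathbb E\{\cdot\mid\mathcal G_{s+1}\}-\mathbb E\{\cdot\mid\mathcal G_s\}$. Then
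$$e_k=\sum_{s=0}^{k-1}\mathbf 1\{\theta_k\le s\}\Big(A^{k-1-s}w_s+\sum_{t=s}^{k-1}A^{k-1-t}B\,\Delta_su_t\Big).$$
On $\{\theta_k\le s\}$ the packets up to index $k$ are $\mathcal G_s$-measurable. If also $\sigma_t>s$, then $u_t$ does not depend on $(\zeta_s,w_s)$. On $\{\theta_k\le s\}$ it follows that
$$\Delta_su_t=\Delta_s\big[(u_t-U_t(t))\,\mathbf 1\{\sigma_t\le s\}\big].$$

The event $\{\theta_k\le t\}$ contains $\{\theta_k\le s\}$ and is independent of $u_t-U_t(t)$. The conditional Cauchy–Schwarz inequality and (4) give
$$\|\mathbf 1\{\theta_k\le s\}\Delta_su_t\|^2\le(1-\delta)^{t-s}\,\pi_{k-1-t}\,\Phi\qquad(s\le t<k\le T).$$
For fixed $t-s$, the terms with different $s$ are orthogonal. Summing these first, and then using the triangle inequality over $t-s$, yields
$$\|e_k\|^2\le C\Lambda_r(1+\Phi)\qquad(k\le T).\tag{24}$$

*The initial disagreement.* Let $j\le T$. On $\{\sigma_j=s\}$, the definitions and (1) give
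$$V_j(j)-V_s(j)=-e_j+\big[X_s(j)-X_j(j)\big]+A^{j-s}e_s+\sum_{t=s}^{j-1}A^{j-1-t}\big[w_t+B(u_t-U_s(t))\big].$$
The first term is bounded by (24). The bracket, evaluated at $s=\sigma_j$, has second moment $\phi_j(X(j))\le\Phi$.

On $\{\sigma_j=s\}$, the differences $u_t-U_s(t)$ vanish for $t\ge s+\bar d$. Let $Y_s$ denote the last two terms with these differences deleted. Lemma 4(i), $\lambda\ge\delta^2$ and (24) give
$$\|Y_s\|^2\le Cb^{j-s}\Lambda_r(1+\Phi).$$
Moreover, $\sigma_j=s$ implies $\zeta_i=\infty$ for $s+\bar d<i\le j$. The latter event is independent of $Y_s$ and has probability at most $Cq^{j-s}$. Summing over $s$ and using (5) and (23),
$$\Sigma\le C\Lambda(1+\Phi)\le C_0\Lambda\big(1+(b\lambda)^L\Sigma\big),\tag{25}$$
where $C_0\ge1$ depends on neither $L$ nor $T$.

*Choice of $L$.* Take the smallest $L$ with $C_0\Lambda(b\lambda)^L\le\frac12$. Then $\Sigma\le2C_0\Lambda$ for every $T$, and (23) gives
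$$\Phi\le C,\qquad\lambda^{-M}\Phi\le C\,b^L\Lambda .$$
Since $U_{t-M}(t)=0$, Lemma 4(i) yields $\|u_t\|^2\le C\lambda^{-M}\Phi$ for $t\geq M$. Applied to (22), together with (10) and (24), it yields
$$\|x_{k+M}\|^2\le C\,b^L\Lambda+C\kappa^2\lambda^{-M}\Phi .$$
The cost is therefore at most $C\kappa^2b^L\Lambda$.

By the choice of $L$,
$$L\le1+\frac{\log(2C_0\Lambda)}{\log(1/(b\lambda))},\qquad b^L\le b\,(2C_0\Lambda)^{\kappa-1}.$$
Since $\kappa^2\le4^\kappa$, the upper bounds in (7) and (8) follow.

#### 3.2.5 The actuator that can compute

Let $\vartheta_k=\theta_{\sigma_k}$. The age $k-\vartheta_k$ is stochastically dominated by $r+d$ and converges to it in distribution.

Given the network variables, $u_0,\dots,u_k$ do not depend on $w_{\vartheta_k}$. Hence $\|x_{k+1}\|^2\ge c\,\mathbb Eb^{k-\vartheta_k}$, and Fatou's lemma gives $J^\circ\ge c\Lambda$. In particular $J=\infty$ if $\Lambda=\infty$.

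Conversely, let the controller forward its most recent measurement. The actuator predicts $x_k$ from $x_{\vartheta_k}$ and its own inputs. The prediction error $\sum_{t=\vartheta_k}^{k-1}A^{k-1-t}w_t$ has second moment at most $C\Lambda$. Applying a fixed stabilizing gain to the prediction gives $J^\circ\le C\Lambda$. This completes the proof of Theorem 1. ∎

#### 3.2.6 Evaluation of the agreement rate

*Proof of Proposition 2.* (a) Let $g_k=V_k-V_{\sigma_{k-1}}$ and $\xi_k=\mathbf 1\{\zeta_k=0\}-(1-q)$. Then $\phi_k=q\|g_k\|^2$ and
$$V_{\sigma_k}=qV_{\sigma_{k-1}}+(1-q)V_k+\xi_kg_k .$$
With $\hat V_k=\mathbb E\{V_{\sigma_{k-1}}\mid\mathcal F_k\}$, this gives
$$V_{\sigma_{k-1}}-\hat V_k=\sum_{s=0}^{k-1}\mathbf 1\{\theta_k\le s\}\,q^{k-1-s}\xi_sg_s .$$
By orthogonality and (4),
$$\|g_k\|^2=\|V_k-\hat V_k\|^2+(1-q)\sum_{l=0}^{k-1}q^{2l+1}\pi_l\,\|g_{k-1-l}\|^2 .$$
So the choice $V_k=\hat V_k$ for $k\ge1$ minimizes all $\phi_k$ simultaneously, and
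$$\sum_L\alpha(L)z^L=q\sum_{i\ge0}F(z)^i,\qquad F(z)=(1-q)\sum_{l\ge0}q^{2l+1}\pi_lz^{l+1}.$$
The function $F$ increases continuously from $0$ to $\infty$ on $[0,1/(q^2p))$. The radius of convergence $1/\lambda$ is therefore the solution of $F(z)=1$.

(b) In the auxiliary game, send $0$ before time $l$. At times $l,\dots,K-1$, send $\epsilon$ if $\tau_l=l$, and $0$ otherwise. With $a=h_{K-1}-v_{K-1}$,
$$\mathbb Ea^2\le q^K(1-2\gamma\epsilon)+\epsilon^2 .$$
The last $\bar d+1$ packets carry the same value. The procedure can thus be repeated from time $K$, shifted by this value and scaled by $a$. Hence $\lambda^K\le\mathbb Ea^2$, and $\epsilon=\gamma q^K$ gives the claim.

(c) Here $\theta_D=0$, so $V_D$ is independent of $\zeta$. The event $\zeta_1=\dots=\zeta_D=\infty$ gives
$$\alpha(D)\ge q^D\operatorname{Var}\mathbf 1\{\zeta_0=0\}\ge\delta^2q^D.$$
The claim follows from $\alpha(D)\le C\lambda^D$. ∎

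*Proof of Corollary 3.* (a) Inserting $\pi_l=p^{l+1}$ in (9) gives $\lambda=pq$. The rest follows from (5) and (7).

(b) The solution of (9) is continuous in $q$, and $\lambda<q$ also at $q=1/b$ by Proposition 2(b). So $\kappa$ has a finite limit $\kappa_*$, and (7) gives the asymptotic formula.

Since $\pi_l=1$ for $l<D$ and $\lambda\le q$, equation (9) implies $\lambda\ge q(1-q^D)$. At $q=1/b$ this gives $\log(1/(b\lambda))\le1/(b^D-1)$, and the bound on $\kappa_*$ follows.

(c) The latency adds $D$ to $\tau$ and multiplies $\Lambda$ by $b^D$. Proposition 2(c) gives $\log\lambda=\log q+O(1/D)$, so $\kappa=\kappa_\infty+O(1/D)$. The three formulas now follow from Theorem 1.

For the buffered law, keep each $V(j)$ in (20) constant from time $j$ on. Then $U_s(t)$ does not change for $s\ge t-L$. The disagreement of $V(j)$ vanishes once $\sigma_k>j$. By (14), the estimate of Lemma 4(ii) therefore holds with $q$ in place of $\lambda$, and so do (23) and (25).

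The smallest $L$ with $C_0\Lambda(bq)^L\le\frac12$ is $(\kappa_\infty-1)D+O(1)$. For this $L$, Proposition 2(c) shows that $(q/\lambda)^L$ is bounded. The final estimates of Section 3.2.4 thus remain valid and give a cost of order $b^L\Lambda\asymp b^{\kappa_\infty D}$. ∎
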